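# SHARP ACCURACY LIMITS FOR THE GLOBALIZED LP–NEWTON METHOD WITH INEXACT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LP-Newton method with linesearch converges quadratically near possibly nonisolated solutions of constrained equations, under error bound assumptions. We determine what remains of this property when function values and Jacobians carry errors of size $\eta$. Under the same assumptions, a residual $\varepsilon\ge C\eta^{3/4}$ is reached locally in $O(\log\log(1/\varepsilon)+\eta^2/\varepsilon^3)$ iterations. Neither the term $\eta^2/\varepsilon^3$ nor the exponent $3/4$ can be improved. In particular, fast convergence can end at the residual level $\eta^{2/3}$. The lower bounds hold for every smooth problem with a nondegenerate, strictly curved solution manifold and a rank-deficient Jacobian, provided the subproblem solutions are vertices and the method starts from suitable points near a typical solution. They hold for almost every direction of a constant error, with rounding added in the case of the exponent $3/4$. The problem class contains nondegenerate generalized Nash equilibrium problems with one strongly convex shared constraint. We also give lower bounds for nonmonotone linesearch and for random errors. Finally, one extra bound on the step, not involving $\eta$, locally yields a residual $O(\eta)$ in $O(\log\log(1/\eta))$ iterations.

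**Key words.** constrained equations; LP-Newton method; nonisolated solutions; attainable accuracy; lower bounds; generalized Nash equilibrium problems.

**AMS subject classifications.** 90C33, 65H10, 65G50, 49M15, 91A10

**1. Introduction.** We study the numerical solution of

$$F(z)=0,\qquad z\in\Omega, \tag{1.1}$$

when the smooth or piecewise smooth mapping $F:\mathbb R^n\to\mathbb R^m$ can only be evaluated with an error of size $\eta$. The polyhedron $\Omega$ is given by finitely many inequalities $\langle a^j,z\rangle\le b_j$.

At an iterate $z^k\in\Omega$, the LP-Newton method of Facchinei, Fischer, and Herrich [5] obtains its step from the linear program

$$
\begin{aligned}
\text{minimize}\quad&\gamma\\
\text{subject to}\quad&\|F(z^k)+G(z^k)\zeta\|\le\gamma\|F(z^k)\|^2,\\
&\|\zeta\|\le\gamma\|F(z^k)\|,\qquad z^k+\zeta\in\Omega .
\end{aligned} \tag{1.2}
$$

Here $\|\cdot\|$ is the infinity-norm and $G(z^k)$ is the Jacobian of an active smooth piece of $F$. Fischer, Herrich, Izmailov, and Solodov [9] globalized the method by an Armijo linesearch for $f:=\|F\|$. Their algorithm is locally quadratically convergent under error bound conditions that allow for nonisolated solutions [9, Theorem 3.3, Corollary 4.1]; see also [8]. Later work strengthened the stationarity of accumulation points [7] and treated Hölder error bounds with a trust-region variant [1].

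These results concern exact values of $F$. However, the numerical section of [9] closes by reporting a few runs on generalized Nash equilibrium problems (GNEPs) in which fast convergence was not observed, and it names round-off as a possible cause. This suggests asking how far the local theorems of [9] extend to inexact data.

There is reason to hope for fast convergence down to a residual of order $\eta$. This is how Newton's method behaves at a nonsingular solution [11]. For manifolds of solutions of unconstrained equations, Zeng [13] obtained an accuracy of the order of the data error, using a Newton iteration that truncates the Jacobian to a known rank. Wright [12] analyzed the effect of round-off on stabilized sequential quadratic programming with nonunique multipliers. For Levenberg–Marquardt methods, it is known that the admissible inexactness depends on the regularization parameter [2, 10], but there the errors tend to zero with the residual. We know of no earlier upper or lower bounds for the LP-Newton method with errors of fixed size.

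We show that this hope fails at nonisolated solutions. Under the assumptions of the local theorems in [9], the worst-case behavior is as follows, up to constant factors.

| Target residual $\varepsilon$ | Number of iterations |
|---|---|
| $\varepsilon\gtrsim\eta^{2/3}$ | $O(\log\log(1/\varepsilon))$ |
| $\eta^{3/4}\lesssim\varepsilon\lesssim\eta^{2/3}$ | an additional $\Theta(\eta^2/\varepsilon^3)$ |
| $\varepsilon\lesssim\eta^{3/4}$ | the target may never be reached |

If $F$ is smooth and the error is a function of $z$ with Lipschitz constant $\eta$, the second line extends down to $\varepsilon$ of order $\eta$. The count there is $\Theta(1/\eta)$.

The mechanism is the following. If the Jacobian is not surjective, no step removes the error from the linearization. The first constraint of (1.2) then forces $\gamma\gtrsim\eta/f^2$, which relaxes the second one to $\|\zeta\|\lesssim\eta/f$. We prove that a vertex solution of the linear program must use this room, and that it does so along the solution set. If this set is curved, a full step creates a residual of order $\eta^2/f^2$, which exceeds $f$ once $f\lesssim\eta^{2/3}$. The argument applies to each problem in a broad class, including GNEPs in both reformulations used in [9].

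Our model assumes that the linear programs are solved exactly for the data they receive. We do not claim that it explains the particular runs reported in [9].

Section 2 states the algorithm and the error model. Section 3 contains the upper bounds and Section 4 the lower bounds. Section 5 applies the latter to GNEPs and to a quadratic system whose subproblems have unique solutions. Section 6 gives a remedy.

We write $Z$ for the solution set of (1.1), and $B(\delta)$ for the closed ball of radius $\delta$ around a fixed $\bar z\in Z$. Matrix norms and distances are induced by the infinity-norm, and $f_k:=f(z^k)$. Constants, including those in $O(\cdot)$, may depend on $F$, $\Omega$, $\bar z$, the linesearch parameters, and any parameters fixed in a statement. They never depend on $\eta$, $\varepsilon$, or the particular run.

**2. Globalized LP-Newton method with inexact data.** Let $F$ be continuous, with $F(z)\in\{F^1(z),\dots,F^q(z)\}$ for continuously differentiable selection mappings $F^p$. Put

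$$\mathcal A(z):=\{p\mid F^p(z)=F(z)\},\qquad Z_p:=\{z\in\Omega\mid F^p(z)=0\}.$$

We speak of the *smooth case* if $\mathcal A(\bar z)$ is a singleton.

ASSUMPTION 1. There is $\omega>0$ such that, for each $p\in\mathcal A(\bar z)$, the derivative of $F^p$ is Lipschitz-continuous near $\bar z$, and

$$f(z)\le\|F^p(z)\|,\qquad \operatorname{dist}(z,Z_p)\le\omega\|F^p(z)\|$$

for all $z\in\Omega$ near $\bar z$.

This holds under the hypotheses of either Theorem 3.3 or Corollary 4.1 in [9].

An evaluation at $z$ returns $F(z)+e$ with $\|e\|\le\eta$. The value returned at $z^k$ is denoted by $\Phi^k=F(z^k)+e^k$, and $\varphi_k:=\|\Phi^k\|$ is the computed residual. Thus $|\varphi_k-f_k|\le\eta$. The matrix $G^k$ used at $z^k$ satisfies, for some $p$,

$$\|F^p(z^k)-F(z^k)\|\le\eta,\qquad\|G^k-(F^p)'(z^k)\|\le\eta . \tag{2.1}$$

In the smooth case, we call the errors *systematic* if $e$ is a function of $z$ with Lipschitz constant at most $\eta$. All conditions on the errors are needed only near $\bar z$.

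With $r:=\gamma\varphi_k$, subproblem (1.2) for these data becomes

$$
\text{minimize } r\quad\text{subject to}\quad\|\Phi^k+G^k\zeta\|\le r\varphi_k,\quad\|\zeta\|\le r,\quad z^k+\zeta\in\Omega . \tag{2.2}
$$

If $\varphi_k>0$, its optimal value lies in $(0,1]$. Its feasible set contains no line, so some solution is a vertex of that set. We call any such solution a *vertex solution*. A unique solution is necessarily of this kind. In this notation, Algorithm 1 of [9] reads as follows.

---

**Algorithm 1.** Fix $\sigma,\theta\in(0,1)$ and $z^0\in\Omega$, and evaluate $\Phi^0$. For $k=0,1,\dots$:

1. Stop if $\varphi_k=0$.
2. Find a solution $(\zeta^k,r_k)$ of (2.2). Stop if $r_k=1$.
3. Let $\alpha_k$ be the first $\alpha$ in the sequence $1,\theta,\theta^2,\dots$ for which the value $\Phi$ returned at $z^k+\alpha\zeta^k$ satisfies
$$\|\Phi\|\le\bigl(1-\sigma\alpha(1-r_k)\bigr)\varphi_k . \tag{2.3}$$
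4. Put $z^{k+1}:=z^k+\alpha_k\zeta^k$ and $\Phi^{k+1}:=\Phi$.

---

Section 5 of [9] uses two modifications. The relaxed step bound [9, (5.2)] leaves the subproblem unchanged when the residual is small, so all our local results cover it. The nonmonotone linesearch [9, (5.8)] is covered by Theorem 4.1 and Remark 4.1.

**3. Upper bounds.** In this section the subproblem solutions need not be vertices. We first estimate a single step.

LEMMA 3.1. *Under Assumption 1, there exist $\delta_0\in(0,1/4]$, $\eta_0>0$, and $C_0,L\ge1$ with the following properties. Let $\eta\le\eta_0$, $z^k\in\Omega\cap B(\delta_0)$, and $\varphi_k>\eta$. Then (2.2) has a feasible point $(\xi,r)$ with $\|\xi\|\le C_0\varphi_k$ and $r\le C_0(\varphi_k+\eta/\varphi_k)$. In particular,*

$$r_k\le C_0(\varphi_k+\eta/\varphi_k). \tag{3.1}$$

*If $(\zeta,r)$ is feasible, $\|\zeta\|\le\delta_0$, and $\alpha\in[0,1]$, then any value $\Phi$ returned at $z^k+\alpha\zeta$ satisfies*

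$$\|\Phi\|\le(1-\alpha+\alpha r)\varphi_k+L\alpha^2\|\zeta\|^2+4\eta . \tag{3.2}$$

*For systematic errors, $4\eta$ can be replaced by $2\alpha\eta$.*

*Proof.* For small $\delta_0$ and $\eta_0$, continuity shows that the index $p$ in (2.1) belongs to $\mathcal A(\bar z)$. We may suppose that Assumption 1 holds on $B(2\delta_0)$, with Lipschitz constant $L$ for the derivatives. Note that $\|\Phi^k-F^p(z^k)\|\le2\eta$.

Let $z^k+\xi$ be a point of $Z_p$ nearest to $z^k$. Then $\|\xi\|\le\delta_0$, because $\bar z\in Z_p$, and

$$\|\xi\|\le\omega(\varphi_k+2\eta)\le3\omega\varphi_k,\qquad\|\Phi^k+G^k\xi\|\le3\eta+L\|\xi\|^2 .$$

This gives the required feasible point.

Next, $z^k+\alpha\zeta\in\Omega\cap B(2\delta_0)$, and hence

$$\|\Phi\|\le\|F^p(z^k+\alpha\zeta)\|+\eta\le\|\Phi^k+\alpha G^k\zeta\|+L\alpha^2\|\zeta\|^2+4\eta .$$

Convexity of the norm yields (3.2). For systematic errors, we use instead

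$$\|\Phi-\Phi^k-\alpha G^k\zeta\|\le L\alpha^2\|\zeta\|^2+2\alpha\eta\|\zeta\|.\qquad□$$

The directions can be much longer than the distance to $Z$. Nevertheless, the iterates stay near $\bar z$ until the residual is of order $\eta$.

LEMMA 3.2. *Under Assumption 1, for every $\delta\in(0,\delta_0]$ there is $K_0\ge1$ such that the following holds for all small $\eta$ and all $z^0\in\Omega$ close enough to $\bar z$. If Algorithm 1 generates $z^0,\dots,z^N$ and $\varphi_k>K_0\eta$ for $k<N$, then all these points lie in $B(\delta)$. Moreover, $r_k\le\delta_0$ for every $k\le N$ with $\varphi_k>K_0\eta$.*

*Proof.* We have $\varphi_k\le\varphi_0\le f_0+\eta$, so we can arrange that $C_0(\varphi_0+1/K_0)\le\delta_0$. By (3.1), $r_k\le\delta_0$ whenever $z^k\in B(\delta)$ and $\varphi_k>K_0\eta$.

Suppose that $z^0,\dots,z^j\in B(\delta)$ with $j<N$. For $k\le j$, (2.3) gives $\alpha_k\le2(\varphi_k-\varphi_{k+1})/(\sigma\varphi_k)$. Therefore

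$$
\|z^{j+1}-z^0\|\le\frac{2C_0}{\sigma}\sum_{k=0}^{j}(\varphi_k-\varphi_{k+1})\Bigl(1+\frac{\eta}{\varphi_k^2}\Bigr)\le\frac{2C_0}{\sigma}\Bigl(\varphi_0+\frac{2\eta}{\varphi_j}\Bigr).
$$

Here we bounded $(\varphi_k-\varphi_{k+1})/\varphi_k^2$ by $1/\varphi_{k+1}-1/\varphi_k$ for $k<j$, and by $1/\varphi_j$ for $k=j$. The right-hand side is at most $\delta/2$ if $\varphi_0$ is small and $K_0$ is large. For $z^0\in B(\delta/2)$, the assertion follows by induction. □

We now combine (3.1) with the usual stepsize estimate for damped Newton methods; see, e.g., [4]. As in other linesearches with noise [3], the errors also impose a lower limit on useful stepsizes.

THEOREM 3.1. *Under Assumption 1, there is $K\ge1$ such that the following holds for all small $\eta>0$ and all $z^0\in\Omega$ close enough to $\bar z$.*

(a) *As long as $\varphi_k\ge K\eta^{2/3}$, Algorithm 1 accepts $\alpha_k=1$, and $\varphi_{k+1}\le K(\varphi_k^2+\eta^2/\varphi_k^2)$.*

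(b) *If $K\eta^{3/4}\le\varepsilon\le1/4$, it generates an iterate with $f_k\le\varepsilon$ and*
$$k\le\log_2\log_2(1/\varepsilon)+K(1+\eta^2/\varepsilon^3).$$

(c) *In the smooth case with systematic errors, (b) holds for $K\eta\le\varepsilon\le1/4$.*

*Proof.* Apply Lemma 3.2 with $\delta=\delta_0$. It covers every iteration with $\varphi_k\ge\eta^{2/3}$ or $\varphi_k>\varepsilon/2$, provided $\eta$ is small and $K$ is large.

Since $2\eta\le\varphi_k^2+\eta^2/\varphi_k^2$, (3.1) and (3.2) give a constant $C\ge1$ such that the value returned for $\alpha=1$ satisfies

$$\|\Phi\|\le C(\varphi_k^2+\eta^2/\varphi_k^2). \tag{3.3}$$

Choose $K_1\ge1$ so large, and require $\varphi_0$ to be so small, that

$$C(\varphi_0+K_1^{-3})\le\min\{1-\sigma,1/4\}.$$

If $\varphi_k\ge K_1\eta^{2/3}$, then $\|\Phi\|\le(1-\sigma)\varphi_k$, and the unit stepsize is accepted. This proves (a).

For (b) and (c) it suffices to count iterations with $\varphi_k>\varepsilon/2$. We may assume $K_1\eta^{2/3}\le\eta^{1/2}$. While $\varphi_k\ge\eta^{1/2}$, we have $\varphi_{k+1}\le2C\varphi_k^2$, and hence $2C\varphi_k\le2^{-2^k}$. This accounts for at most $\log_2\log_2(1/\varepsilon)+1$ iterations. If $K_1\eta^{2/3}\le\varphi_k<\eta^{1/2}$, then $\varphi_{k+1}\le2C\eta^2/\varphi_k^2<K_1\eta^{2/3}$, so this case occurs at most once.

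It remains to consider $\varepsilon/2<\varphi_k<K_1\eta^{2/3}$. Here $r_k\le2C_0\eta/\varphi_k$. Put $\beta:=(1-\sigma)/4$. By (3.2), the test (2.3) is passed whenever

$$L\alpha r_k^2\le\beta\varphi_k\qquad\text{and}\qquad4\eta\le\beta\alpha\varphi_k . \tag{3.4}$$

Let $b_0:=\min\{\beta/(4LC_0^2),K_1^{-3}\}$ and $\hat\alpha:=b_0\varphi_k^3/\eta^2\le1$. One of the numbers $1,\theta,\theta^2,\dots$ lies in $(\theta\hat\alpha,\hat\alpha]$. It satisfies the first condition in (3.4). It satisfies the second one if $\varphi_k^4\ge4\eta^3/(\beta\theta b_0)$, which holds in case (b) for large $K$. In case (c), the second condition is replaced by $2\eta\le\beta\varphi_k$, which also holds for large $K$.

Thus the linesearch terminates with $\alpha_k\ge\theta\hat\alpha$. From $\varphi_{k+1}\le(1-\sigma\alpha_k/2)\varphi_k$ we obtain

$$\varphi_{k+1}^{-3}\ge\varphi_k^{-3}+\frac{3\sigma\theta b_0}{2\eta^2}.$$

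Hence there are $O(1+\eta^2/\varepsilon^3)$ iterations of this kind. □

**4. Lower bounds.** We show that Theorem 3.1 is sharp on every problem of the following class. Throughout this section, $\eta>0$.

ASSUMPTION 2. The smooth case holds, $F$ is twice continuously differentiable near $\bar z$, and:

(i) $\operatorname{rank}F'(\bar z)=n-d<\min\{m,n\}$. Near $\bar z$, the set $Z$ is a $d$-dimensional $C^1$-manifold, and every constraint of $\Omega$ that is active at $\bar z$ is active on this manifold.

(ii) There is $\ell\in\mathbb R^m$ such that $\langle\ell,F''(\bar z)[v,v]\rangle>0$ for all $v\in\ker F'(\bar z)\setminus\{0\}$.

Equality of the dimension of $Z$ and the nullity of the Jacobian is the semiregularity condition of [13]. Condition (ii) says that the second fundamental form of $Z$ is definite in some normal direction. For $d=1$, it means that the curve $Z$ has nonzero curvature. We normalize $\sum_i|\ell_i|=1$ and put $h:=\langle\ell,F\rangle$ and $h_k:=h(z^k)$, so that $|h|\le f$.

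Assumption 2 implies Assumption 1. Indeed, take $n-d$ components of $F$ with independent gradients at $\bar z$. Their zero set is locally a $d$-dimensional manifold containing $Z$, so it coincides with $Z$ near $\bar z$. The implicit function theorem then gives the error bound.

For $\hat z\in Z$ near $\bar z$, the kernel of $F'(\hat z)$ contains the tangent space of $Z$ and has dimension at most $d$. Therefore

$$\dim\ker F'(\hat z)=d,\qquad a^j\perp\ker F'(\hat z)\quad(j\in\bar J), \tag{4.1}$$

where $\bar J$ indexes the constraints active at $\bar z$. By continuity, Assumption 2 also holds at all solutions near $\bar z$.

**4.1. Vertex solutions of the subproblems.** We first define a null set of exceptional errors. Consider $I\subset\{1,\dots,m\}$, $s\in\{-1,1\}^I$, and $J\subset\bar J$ such that $|I|+|J|=n+1$ and the vectors $a^j$, $j\in J$, are linearly independent. For $\hat z\in Z$ near $\bar z$, let $V_{I,s,J}(\hat z)$ be the subspace of those $e\in\mathbb R^m$ for which the system

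$$e_i+\langle F_i'(\hat z),\xi\rangle=s_it\quad(i\in I),\qquad\langle a^j,\xi\rangle=0\quad(j\in J) \tag{4.2}$$

has a solution $(\xi,t)\in\mathbb R^n\times\mathbb R$.

The pairs satisfying the second group of equations form a space of dimension $|I|$. The first group maps this space linearly to $e_I\in\mathbb R^I$. By (4.1), the kernel of this map contains $\ker F'(\hat z)\times\{0\}$. Hence $V_{I,s,J}(\hat z)$ has codimension at least $d$.

Define $\mathcal E(\hat z)$ as the union of all these subspaces and $\operatorname{im}F'(\hat z)$. It is a finite union of subspaces of codimension at least

$$\nu:=\min\{d,\ m-n+d\}\ge1 .$$

Fix a Borel measurable choice of a nearest point $\hat z\in Z$ for each $z$. For $z^k$ near $\bar z$, put

$$\rho_k:=\operatorname{dist}(e^k,\mathcal E(\hat z^k))\le\eta .$$

The next lemma is the main tool. It says that a vertex solution is long unless the error is nearly exceptional, and that the curvature then acts in a fixed direction.

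LEMMA 4.1. *Under Assumption 2, there exist $\delta_1\in(0,\delta_0]$, $c_1\in(0,1]$, and $C_1\ge1$ with the following property. Let $z^k\in\Omega\cap B(\delta_1)$ satisfy*

$$f_k\ge C_1\eta,\qquad f_k^2\le c_1\rho_k , \tag{4.3}$$

*and let $(\zeta^k,r_k)$ be a vertex solution of (2.2). Then*

$$c_1\rho_k/f_k\le\|\zeta^k\|\le C_1\eta/f_k . \tag{4.4}$$

*Moreover, for every $\alpha\in[0,1]$,*

$$F(z^k+\alpha\zeta^k)=(1-\alpha)F(z^k)+\alpha u+w, \tag{4.5}$$

*with vectors $u$ and $w$ satisfying*

$$\|u\|\le C_1\eta,\qquad\langle\ell,w\rangle\ge c_1\max\{\|w\|,\ \alpha^2\rho_k^2/f_k^2\}. \tag{4.6}$$

*Proof.* We omit the index $k$. By Assumption 2(ii), continuity, and compactness of the unit sphere, there is $\tau>0$ such that, for small $\delta_1$,

$$z,z'\in B(2\delta_1),\quad\|F'(z)v\|\le\tau\|v\|\quad\Longrightarrow\quad\langle\ell,F''(z')[v,v]\rangle\ge\tau\|v\|^2 . \tag{4.7}$$

Reduce $\delta_1$ so that Assumption 2(i) and (4.1) apply on $B(2\delta_1)$, and no constraint outside $\bar J$ is active there. The constants in $O(\cdot)$ below do not depend on $c_1$ or $C_1$.

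For large $C_1$, we have $\eta\le\eta_0$, $\varphi>\eta$, and $f/2\le\varphi\le2f$. Since $f^2\le\eta$, (3.1) gives $r=O(\eta/f)$. Enlarging $C_1$, we obtain the upper bound in (4.4) and $r\le\delta_1$. The vector $y:=\Phi+G\zeta$ satisfies $\|y\|\le r\varphi=O(\eta)$.

Put $\xi:=z+\zeta-\hat z$. The error bound gives $\|z-\hat z\|=O(f)$, and thus $\|G-F'(\hat z)\|=O(f)$. Expanding $F$ at $\hat z$, we find

$$y=e+F'(\hat z)\xi+R,\qquad\|R\|=O(f^2+f\|\zeta\|). \tag{4.8}$$

If $\|\zeta\|=r$, then

$$\rho\le\operatorname{dist}(e,\operatorname{im}F'(\hat z))\le\|y\|+\|R\|\le2f\|\zeta\|+\|R\|.$$

Suppose instead that $\|\zeta\|<r$. At the vertex $(\zeta,r)$ there are $n+1$ linearly independent active constraints, and none of them comes from $\|\zeta\|\le r$. Since $r\varphi>0$, at most one of the constraints $\pm y_i\le r\varphi$ is active for each $i$. The $n+1$ constraints therefore have the form

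$$y_i=s_ir\varphi\quad(i\in I),\qquad\langle a^j,z+\zeta\rangle=b_j\quad(j\in J),$$

with $I,s,J$ as in (4.2). The constraints in $J\subset\bar J$ are also active at $\hat z$, so $\langle a^j,\xi\rangle=0$ for $j\in J$. By (4.8), $e+R\in V_{I,s,J}(\hat z)$, and hence $\rho\le\|R\|$.

In both cases, $\rho\le C(f^2+f\|\zeta\|)$ for a constant $C$. If $c_1\le1/(2C)$, then (4.3) gives

$$\|\zeta\|\ge\rho/(2Cf). \tag{4.9}$$

This completes the proof of (4.4).

Now let $u:=F(z)+F'(z)\zeta=y-e-(G-F'(z))\zeta$. Then $\|u\|=O(\eta)$, so $\|F'(z)\zeta\|=O(f)$. By (4.9) and (4.3), $f/\|\zeta\|\le2Cc_1$. For small $c_1$, we can therefore apply (4.7) with $v=\zeta$.

The vector $w$ defined by (4.5) is the Taylor remainder of $F$ at $z$. It satisfies

$$\|w\|\le L\alpha^2\|\zeta\|^2,\qquad\langle\ell,w\rangle\ge\tfrac12\tau\alpha^2\|\zeta\|^2 .$$

Together with (4.9), this proves (4.6) after a last adjustment of $c_1$ and $C_1$. □

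Each subspace in $\mathcal E(\hat z)$ is the image of a fixed space under a linear map that depends continuously on $\hat z$. Its dimension is lower semicontinuous, and so is locally constant on an open dense subset of the solution manifold. We call $\bar z$ *typical* if all these dimensions are constant near $\bar z$. Typical solutions thus form an open dense subset of the manifold.

For $\mu\in(0,1]$, we call the errors *$\mu$-transversal* if

$$\operatorname{dist}(e^k,\mathcal E(\bar z))\ge\mu\eta\qquad\text{for all }k .$$

For almost every $\bar e$ with $\|\bar e\|\le1$, the constant error $\eta\bar e$ is $\mu$-transversal with some $\mu>0$ independent of $\eta$. It is also systematic. Near a typical solution the subspaces vary continuously, so $\mu$-transversal errors satisfy

$$\rho_k\ge\mu\eta/2\qquad\text{whenever }z^k\in B(\delta_2), \tag{4.10}$$

for some $\delta_2\in(0,\delta_1]$ depending on $\mu$.

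**4.2. General stepsize rules.** We first consider any iteration of the form

$$z^{k+1}=z^k+\alpha_k\zeta^k,\qquad\alpha_k\in(0,1],\qquad f_{k+1}\le2f_0 , \tag{4.11}$$

where $\zeta^k$ comes from a vertex solution of (2.2). Both linesearches of [9] keep $\varphi_k\le\varphi_0$, so they satisfy (4.11) when $f_0\ge2\eta$.

We fix $\kappa\in(0,1]$ and use starting points with

$$h(z^0)\ge\kappa f(z^0)>0 . \tag{4.12}$$

For small $\kappa$, such points exist at every small residual level. Indeed, if $v\in\ker F'(\bar z)\setminus\{0\}$, then $\bar z+tv\in\Omega$ for small $t$ by (4.1), and $F(\bar z+tv)=\frac12t^2F''(\bar z)[v,v]+o(t^2)$.

LEMMA 4.2. *Let Assumption 2 hold, and fix $\delta\in(0,\delta_1]$. There exist $c,C>0$ with the following property. Let $z^0\in\Omega\cap B(\delta/2)$ satisfy (4.12), with $\varepsilon:=f_0\in[C\eta,c]$. If $N$ is the first index at which the iteration (4.11) has $f_N\le\kappa\varepsilon/2$ or $z^N\notin B(\delta)$, then*

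$$\sum_{k<N}\rho_k^{-2}\ge c\,\varepsilon^{-3}.$$

*Proof.* Suppose the inequality fails, with $c\le1$. Then $\rho_k>\varepsilon^{3/2}$ for $k<N$, so $f_k^2\le4\varepsilon^2\le4\sqrt c\,\rho_k$. Also $f_k>\kappa C\eta/2$. For small $c$ and large $C$, Lemma 4.1 applies at every $k<N$. Using $h_k\le2\varepsilon$ and $C_1\eta\le\varepsilon$, we obtain

$$h_{k+1}\ge h_k-3\varepsilon\alpha_k+\frac{c_1\alpha_k^2\rho_k^2}{4\varepsilon^2}.$$

Let $a:=\sum_{k<N}\alpha_k$. The Cauchy–Schwarz inequality gives $\sum_{k<N}\alpha_k^2\rho_k^2\ge a^2\varepsilon^3/c$. Hence

$$2\varepsilon\ge h_N\ge\varepsilon\Bigl(\kappa-3a+\frac{c_1a^2}{4c}\Bigr).$$

For small $c$ this forces $a\le\kappa/8$, and then $f_N\ge h_N\ge5\kappa\varepsilon/8$. Moreover, by (4.4),

$$\|z^N-z^0\|\le a\,\frac{2C_1\eta}{\kappa\varepsilon}\le\frac{C_1}{4C}\le\frac\delta2$$

for large $C$. These two facts contradict the definition of $N$. □

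We call the errors *random* if, conditionally on the past and on the evaluation point, each error in $F$ has a density on $[-\eta,\eta]^m$ bounded by $D\eta^{-m}$, with a fixed $D$. Independent uniformly distributed errors are an example.

THEOREM 4.1. *Let Assumption 2 hold. In each of the following cases, there are positive constants $c,C$ such that the assertion holds for every iteration (4.11) whose starting point $z^0\in\Omega$ is close enough to $\bar z$ and satisfies (4.12), with $\varepsilon:=f_0\ge C\eta$.*

(a) *If $\bar z$ is typical and the errors are $\mu$-transversal, then $f_k>\kappa\varepsilon/2$ for all iterates with $k<c\eta^2/\varepsilon^3$.*

(b) *If the errors are random, the probability of obtaining an iterate with $f_k\le\kappa\varepsilon/2$ within $M$ evaluations of $F$ is at most $CM\varepsilon^{3/2}/\eta$. If $\nu\ge3$, it is at most $CM\varepsilon^3/\eta^2$.*

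*Proof.* Part (a) follows from (4.10) and Lemma 4.2 with $\delta=\delta_2$.

For (b), number all evaluations, including those at rejected trial points. If the $i$-th one takes place at $z\in\Omega\cap B(\delta_1)$ and has error $e$, put

$$X_i:=\eta^2/\operatorname{dist}(e,\mathcal E(\hat z))^2 .$$

Otherwise put $X_i:=0$. The part of $[-1,1]^m$ within distance $t\le1$ of a subspace of codimension at least $\nu$ has volume $O(t^\nu)$, uniformly in the subspace. Hence

$$\mathbb P(X_i>x)\le\min\{1,\ C'x^{-\nu/2}\}\qquad(x>0)$$

for some $C'\ge1$.

By Lemma 4.2 with $\delta=\delta_1$, the event in (b) implies $\sum_{i=1}^MX_i\ge Y:=c\eta^2/\varepsilon^3$. If $\nu\ge3$, then $\mathbb EX_i=O(1)$, and Markov's inequality bounds the probability by $O(M/Y)$.

For any $\nu\ge1$, the event also implies $\sum_{i=1}^M\min\{X_i,Y\}\ge Y$. Since $\mathbb E\min\{X_i,Y\}\le2C'\sqrt Y$, Markov's inequality gives the bound $O(M/\sqrt Y)$. □

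Thus the threshold $\eta^{2/3}$ does not depend on an adversarial choice of errors. With random errors and $\varepsilon=\eta^b$, $2/3<b<1$, a fixed reduction of the residual from these starting points requires, with high probability, a number of evaluations that grows as a power of $1/\eta$.

**4.3. Sharpness for the Armijo rule.** For Algorithm 1 we can dispense with (4.12). From every nearby point with a residual well between $\eta^{2/3}$ and $\eta^{1/2}$, the first step leads into the slow regime.

THEOREM 4.2. *Let Assumption 2 hold at a typical $\bar z$, and fix $\mu\in(0,1]$. There exist $c,C>0$ with the following property. Run Algorithm 1 with vertex solutions and $\mu$-transversal errors, from any $z^0\in\Omega$ close enough to $\bar z$ such that*

$$C\eta^{2/3}\le f_0\le c\eta^{1/2}. \tag{4.13}$$

*If $C\eta\le\varepsilon\le c\eta^2/f_0^2$, then $f_k>\varepsilon$ for all iterates with $k\le c\eta^2/\varepsilon^3$.*

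*Proof.* We take $c$ small and $C$ large; then (4.13) also forces $\eta$ to be small. Let $N$ be the first index with $f_N\le\varepsilon$. If there is none, we are done. Note that $f_0>\varepsilon$.

By Lemma 3.2, $z^0,\dots,z^N\in B(\delta_2)$. For $k<N$ we have $C\eta<f_k\le f_0+2\eta\le2c\eta^{1/2}$. In view of (4.10), Lemma 4.1 applies at all these iterates.

Theorem 3.1(a) gives $\alpha_0=1$ and $\varphi_1\le8K\eta^2/f_0^2$. Since $\varphi_k$ decreases and $\eta\le\eta^2/f_0^2$, it follows that

$$f_k\le9K\eta^2/f_0^2\le9KC^{-2}\eta^{2/3}\qquad(k\ge1). \tag{4.14}$$

On the other hand, (4.5), (4.6), and $\eta\le c^2\eta^2/f_0^2$ give

$$h_1\ge\frac{c_1\mu^2\eta^2}{4f_0^2}-C_1\eta\ge\frac{c_1\mu^2\eta^2}{8f_0^2}\ge2\varepsilon . \tag{4.15}$$

The set $W:=\{w\mid\langle\ell,w\rangle\ge c_1\|w\|\}$ is a convex cone. Since $\alpha_0=1$, induction in (4.5) shows that, for $1\le k\le N$, the vector $F(z^k)$ is the sum of an element of $W$ and a vector of norm at most $C_1\eta$. Consequently,

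$$h_k\ge c_1(f_k-C_1\eta)-C_1\eta\ge c_1f_k/2\ge C_1\eta\qquad(1\le k<N). \tag{4.16}$$

Put $b:=c_1^3\mu^2/16$. For $1\le k<N$, (4.5), (4.6), (4.10), and (4.16) yield

$$h_{k+1}\ge h_k-2\alpha_kh_k+\frac{b\alpha_k^2\eta^2}{h_k^2}\ge h_k\Bigl(1-\frac{h_k^3}{b\eta^2}\Bigr).$$

The second inequality follows by minimizing over $\alpha_k$. By (4.14), $h_k^3/(b\eta^2)\le1/2$ for large $C$, so $h_{k+1}>0$. Since $(1-x)^{-3}\le1+14x$ on $[0,1/2]$, we get $h_{k+1}^{-3}\le h_k^{-3}+14/(b\eta^2)$. As $0<h_N\le\varepsilon$, summation gives

$$h_k^{-3}\ge\varepsilon^{-3}-\frac{14(N-k)}{b\eta^2}\qquad(1\le k\le N). \tag{4.17}$$

Taking $k=1$ and using (4.15), we conclude that

$$N-1\ge\frac{b\eta^2}{16\varepsilon^3}. \tag{4.18}$$

This proves the theorem if $c\le b/16$. □

With $f_0=C\eta^{2/3}$, the theorem covers all targets between constant multiples of $\eta$ and $\eta^{2/3}$. Since it admits constant errors, the term $\eta^2/\varepsilon^3$ is sharp in both (b) and (c) of Theorem 3.1.

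We turn to the exponent $3/4$. Take any $\bar e\notin\mathcal E(\bar z)$ with $\|\bar e\|\le1/2$, and put $\mu:=\operatorname{dist}(\bar e,\mathcal E(\bar z))/2$. Rounding each component of $F(z)+\eta\bar e$ to a nearest integer multiple of $\mu\eta$ produces $\mu$-transversal errors of size at most $\eta$. The next result applies to these errors.

COROLLARY 4.1. *In the setting of Theorem 4.2, suppose also that $f_0\le\eta^{5/8}$ and that all components of all returned values are integer multiples of $\mu\eta$. There is $c'>0$ such that, for all small $\eta$, every iterate satisfies $f_k>c'\eta^{3/4}$. After finitely many iterations, the linesearch rejects every stepsize.*

*Proof.* Put $\varepsilon:=c'\eta^{3/4}$ with $c'\le c$. For small $\eta$, this value is admissible in Theorem 4.2. Suppose that there is a first index $N$ with $f_N\le\varepsilon$, and let $j:=\lfloor b\eta^2/(16\varepsilon^3)\rfloor$. For small $\eta$, we have $j\ge b\eta^2/(32\varepsilon^3)\ge1$.

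By (4.18), $k:=N-j\ge1$. Now (4.17) gives $h_k\le2\varepsilon$, and (4.16) gives $\varphi_k\le4\varepsilon/c_1+\eta\le5\varepsilon/c_1$. Each completed iteration strictly reduces the computed residual, and hence reduces it by at least $\mu\eta$. Therefore $j\mu\eta\le5\varepsilon/c_1$, which implies

$$\varepsilon^4\ge bc_1\mu\,\eta^3/160 .$$

This is false for small $c'$, which proves the first assertion.

The same reduction by $\mu\eta$ shows that only finitely many iterations are completed. At the last iterate, $\varphi_k>K_0\eta$, and $r_k<1$ by Lemma 3.2. Neither stopping test applies, so step 3 does not terminate. □

REMARK 4.1. The nonmonotone rule [9, (5.8)] has the same limitation. With rounded values as above, its reference value drops by at least $\mu\eta$ every eleven iterations. From a starting point as in Theorem 4.1(a), it therefore completes at most $11(1+2\varepsilon/(\mu\eta))$ iterations. For $\varepsilon=c'\eta^{3/4}$ with small $c'$ and $\eta$, this is less than $c\eta^2/\varepsilon^3$, so the residual never falls to $\kappa\varepsilon/2$.

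REMARK 4.2. Rank deficiency and curvature cannot be omitted from Assumption 2. If $F'(\bar z)$ has rank $n$, then $\|G^k\zeta^k\|\le2\varphi_k$ implies $\|\zeta^k\|=O(\varphi_k)$. If it has rank $m$ and $\bar z$ is interior to $\Omega$, the linearized equation has a solution of size $O(\varphi_k)$, so $r_k=O(\varphi_k)$. If $F$ is affine, the term with $L$ in (3.2) is absent. In each case, Lemma 3.1 shows that the unit step gives a residual $O(\varphi_k^2+\eta)$ as long as $\varphi_k/\eta$ is large.

**5. Examples.** Consider a GNEP with $d+1\ge2$ players. Player $i$ minimizes $\chi_i(x)$ over the block $x^i$ of $x\in\mathbb R^{n_x}$, subject to one shared constraint $g(x)\le0$. Shared constraints are a well-known source of nonisolated solutions and singular Jacobians [6].

Let $\mathcal L(x,\lambda)$ have the blocks $\nabla_{x^i}\chi_i(x)+\lambda_i\nabla_{x^i}g(x)$. The reformulations in [9, (5.5)–(5.7)] use the variables $z=(x,\lambda,u)$, the set $\Omega=\mathbb R^{n_x}\times\mathbb R_+^{d+1}\times\mathbb R_+^{d+1}$, and

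$$F(z)=\bigl(\mathcal L(x,\lambda),\ (g(x)+u_i)_i,\ (\pi(\lambda_i,u_i))_i\bigr),$$

where $\pi$ is either the product or the minimum.

PROPOSITION 5.1. *Let $\chi_i$ and $g$ be three times continuously differentiable, and let $\bar z\in Z$. Suppose that $\bar\lambda_i>0$ and $\nabla_{x^i}g(\bar x)\ne0$ for all $i$, that $(\mathcal L,g)'(\bar x,\bar\lambda)$ has full row rank, and that $g''(\bar x)$ is positive definite on $\ker g'(\bar x)$. Then both reformulations satisfy Assumption 2, with $\nu=d$.*

*Proof.* Near $\bar z$ we have $\min\{\lambda_i,u_i\}=u_i$, so both mappings are twice continuously differentiable there. Locally, $Z$ is given by $u=0$, $\mathcal L=0$, $g=0$. This is a manifold of dimension $d$, on which exactly the constraints $u\ge0$ are active.

The kernel of $F'(\bar z)$ consists of the vectors $v=(v_x,v_\lambda,0)$ with $(v_x,v_\lambda)\in\ker(\mathcal L,g)'(\bar x,\bar\lambda)$. It has dimension $d$. Since $m=n$, condition (i) holds and $\nu=d$.

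If such a vector has $v_x=0$, then $(v_\lambda)_i\nabla_{x^i}g(\bar x)=0$ for all $i$, so $v=0$. Let $\ell$ select the component $g(x)+u_1$. For every nonzero kernel vector we obtain $\langle\ell,F''(\bar z)[v,v]\rangle=g''(\bar x)[v_x,v_x]>0$. □

For instance, the proposition applies at every positive equilibrium of the game in which player $i$ maximizes $x_i\in\mathbb R$ subject to $\sum_jx_j^2\le1$. With four or more players, the stronger bound in Theorem 4.1(b) applies.

The next example shows that no rule for choosing among subproblem solutions can avoid the slowdown in general. It also exhibits the slowdown from starting points that do not depend on $\eta$.

EXAMPLE 5.1. Let $\Omega=\mathbb R^2$, $\psi(x,y):=x+y+x^2$, $F:=(\psi,\psi)$, and $\bar z:=0$. Assumption 2 holds with $d=1$ and $\ell=(1,0)$. The exceptional set is always the line spanned by $(1,1)$, so $\bar z$ is typical. Apply Algorithm 1, in exact arithmetic and with exact Jacobians, to

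$$\widetilde F(x,y):=\bigl(\psi+\tfrac\eta2(1+x),\ \psi-\tfrac\eta2(1+x)\bigr),\qquad0<\eta<1 .$$

This mapping has the unique zero $(-1,0)$ and the constant Jacobian determinant $\eta$. Regarded as inexact data for $F$ near $\bar z$, it has systematic, $\frac14$-transversal errors.

For $|x|\le1/4$, the subproblem has a unique solution. Indeed, the optimal $\zeta$ form the intersection of a square and a parallelogram. Their interiors are disjoint by optimality. They have no parallel edges, because the Jacobian has no zero entry. Hence they meet in one point, and Theorem 4.2 applies without any choice of solution.

Now consider an iterate near $\bar z$ with $\psi>\sqrt{3\eta}$, and put $s:=\psi+\psi'\zeta$ for the optimal $\zeta$. The first constraint of (2.2) is active, since otherwise $(\zeta,r)$ could be scaled down. It reads

$$|s|+\tfrac\eta2(1+x+\zeta_1)=r\varphi .$$

Both entries of $\psi'$ lie in $[1/2,3/2]$. If $s=0$, then $\psi\le3r$ and $\psi^2\le3r\varphi\le3\eta$, which is excluded. If $s<0$, slightly increasing a negative component of $\zeta$ gives another solution, contrary to uniqueness. Thus $s>0$.

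Then $\zeta=(-r,-r)$, since otherwise slightly decreasing a component would give another solution. From $\psi-3r\le s\le r\varphi\le r$ we get $r\ge\psi/4$. The unit step is accepted by Theorem 3.1(a), and the new value of $\psi$ is $s+r^2$. Writing $\psi_k:=\psi(z^k)$, we conclude that, for a constant $C_2\ge1$,

$$\psi_k^2/16\le\psi_{k+1}\le C_2\psi_k^2\qquad\text{whenever }\psi_k>\sqrt{3\eta}.$$

Fix any $z^0$ close enough to $\bar z$ with $\psi_0>0$; in particular, let $\psi_0^{1.05}\le\psi_0/16$ and $C_2\psi_0\le\psi_0^{0.95}$. For large $k$, define $\eta$ by $\eta^{0.6}=\psi_0^{2^k}$. Induction gives

$$\psi_0^{1.05\cdot2^j}\le\psi_j\le\psi_0^{0.95\cdot2^j}\qquad(j\le k),$$

because the lower bound is at least $\eta^{0.315}>\sqrt{3\eta}$ for $j<k$. Thus $\eta^{0.63}\le f_k\le\eta^{0.57}$. By Lemma 3.2, Theorem 4.2 applies from $z^k$, with $\varepsilon=C\eta$. Hence, from this fixed starting point and along a sequence $\eta\to0$, reaching the residual $C\eta$ takes at least a constant multiple of $1/\eta$ iterations.

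**6. A safeguard.** The loss of accuracy comes from directions much longer than the residual. It can be removed, without knowing $\eta$ or the rank of the Jacobian, by adding to (2.2) the linear constraints

$$\|\zeta\|\le\varphi_k^{3/4}. \tag{6.1}$$

Trust-region bounds were combined with the LP-Newton method in [1] for the purpose of globalization. Here the radius is chosen to be locally inactive for exact data.

THEOREM 6.1. *Under Assumption 1, there is $K>0$ such that the following holds for all small $\eta\ge0$ and all $z^0\in\Omega$ close enough to $\bar z$. If $\eta>0$, Algorithm 1 with the extra constraint (6.1) reaches $\varphi_k\le K\eta$ in $O(\log\log(1/\eta))$ iterations, all with unit stepsize. If $\eta=0$, the constraint does not change the solution set of any subproblem in the run.*

*Proof.* Let $z^k\in B(\delta_0)$ and $K\eta<\varphi_k\le\varphi_0$, with $K$ large and $\varphi_0$ small. Then $C_0\varphi_k\le\varphi_k^{3/4}\le\delta_0$. The feasible point in Lemma 3.1 satisfies (6.1), so (3.1) remains valid and $r_k<1$.

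By (3.2), the value returned for the unit step satisfies

$$\|\Phi\|\le C_0(\varphi_k^2+\eta)+L\varphi_k^{3/2}+4\eta\le C(\varphi_k^{3/2}+\eta)\le\min\{1-\sigma,1/2\}\,\varphi_k ,$$

with $C$ independent of $K$. The unit step is therefore accepted. The total length of such steps is at most $\varphi_0^{3/4}/(1-2^{-3/4})$, so the iterates remain in $B(\delta_0)$.

If $\eta>0$, then $\varphi_{k+1}\le2C\varphi_k^{3/2}$ while $\varphi_k^{3/2}\ge\eta$. This lasts for $O(\log\log(1/\eta))$ iterations, and at most one more gives a computed residual no larger than $2C\eta\le K\eta$.

If $\eta=0$, every solution of (2.2) already satisfies $\|\zeta\|\le C_0\varphi_k\le\varphi_k^{3/4}$. □

The quadratic rate of [9] for exact data is thus retained. So is global convergence, as we now check.

REMARK 6.1. Let $\eta=0$ and $f\le\|F^p\|$ on $\Omega$ for all $p$, as in [9, Theorem 4.1]. If $(\zeta,r)$ solves (2.2) and $t:=\min\{1,f_k^{3/4}\}$, then $(t\zeta,1-t(1-r))$ is feasible for the safeguarded subproblem. Its optimal value $r'$ therefore satisfies

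$$t(1-r)\le1-r'\le1-r .$$

In particular, the stopping test is unchanged.

Consider a point $z^*$ that is not stationary for $\|F^p\|$ on $\Omega$ for any $p\in\mathcal A(z^*)$. By [9, Lemma 4.1], $(1-r')f_k$ is bounded away from zero for $z^k$ near $z^*$. Since $\|\zeta^k\|\le1$, we also have

$$f(z^k+\alpha\zeta^k)\le f_k-\alpha(1-r')f_k+o(\alpha),$$

uniformly for such $z^k$. Each iteration near $z^*$ thus reduces $f$ by a fixed amount, and $z^*$ cannot be an accumulation point.
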